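# An exact criterion for the strong global convergence of PRP conjugate gradient algorithms under a non-descent line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the modified Polak–Ribière–Polyak (PRP) method of Yuan, Lu and Wang, and the classical PRP method, under the non-descent line search of Zhou and Li. The known convergence theorems require summable line search tolerances $\eta_k$, a bounded level set and a Lipschitz gradient. For nonconvex functions that are bounded below, we prove the following. (i) For every concave modulus of continuity, an explicit condition on $\{\eta_k\}$ is necessary and sufficient for $\|\nabla f(x_k)\|\to0$ to hold on all functions whose gradients have that modulus. (ii) The condition is $\eta_k\to0$ for Lipschitz gradients and $\sum\eta_k^{(2-\nu)/(2-2\nu)}<\infty$ for $\nu$-Hölder gradients, $0<\nu<1$. For the class of all uniformly continuous gradients it is $\sum\eta_k<\infty$. (iii) When the condition fails, the class contains a smooth coercive function of two variables on which $f(x_k)\to+\infty$. (iv) When it holds and the gradient is $\nu$-Hölder, only $O(\varepsilon^{2-4/\nu})$ iterates have gradient norm at least $\varepsilon$, and this exponent is sharp. (v) For Lipschitz gradients and $\eta_k\to0$, a Łojasiewicz inequality at one cluster point makes the whole sequence converge, R-linearly if the exponent is $1/2$.

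**Keywords** PRP method · Non-descent line search · Strong global convergence · Modulus of continuity · R-linear convergence

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method starts from $x_0$ and $d_0=-g_0$ and sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{1.2}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Three choices of the parameter are treated together:

$$\beta_{k+1}^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta_{k+1}^{PRP+}=\max\{0,\beta_{k+1}^{PRP}\},\qquad \beta_{k+1}^{*PRP}=\frac{g_{k+1}^T\tilde y_k}{\|g_k\|^2},\tag{1.3}$$

where

$$\tilde y_k=y_k+\frac{\rho_ks_k}{\|s_k\|^2},\qquad \rho_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k.$$

The first is due to Polak and Ribière (1969) and Polyak (1969), and the second was analysed by Gilbert and Nocedal (1992). The third is the modified formula of Yuan et al. (2021). Its vector $\tilde y_k$ comes from the modified secant equation of Wei et al. (2006).

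Powell (1984) showed that the PRP method can cycle on a nonconvex function even with exact steps. Grippo and Lucidi (1997) and Dai (2002) obtained convergence through line searches that force the next direction to be a descent direction. Zhou and Li (2014) gave up descent instead. Fix $\tau,\mu>0$, $\delta,t\in(0,1)$ and positive tolerances $\eta_k$, and put

$$\sigma_k=\min\Big\{\tau,\frac{\mu\|g_k\|^2}{\|d_k\|^2}\Big\}.\tag{1.4}$$

Their step size $\alpha_k$ is the largest $\alpha\in\{\sigma_k,\sigma_kt,\sigma_kt^2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le f_k-\delta\alpha^2\|g_k\|^2+\eta_k\min\{1,\|g_k\|^2\}.\tag{1.5}$$

Zhou and Li analysed $\beta^{PRP}$ under this rule, and Yuan et al. (2021) extended the analysis to $\beta^{*PRP}$. Theorem 2.1 of the latter paper gives *strong global convergence*, $\lim\|g_k\|=0$, under three hypotheses: $\sum\eta_k\le\eta<\infty$, the set $\{f\le f_0+\eta\}$ is bounded, and $g$ is Lipschitz near that set. Their Theorem 2.3 adds an R-linear rate when the iterates converge to a minimizer with positive definite Hessian.

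Weaker hypotheses have been considered for other algorithms. Grapiglia and Sachs (2017, 2021) gave complexity bounds for relaxed Armijo rules, including non-summable relaxation terms, when the directions are gradient-related. Li et al. (2022) removed Lipschitz continuity by changing $\beta_k$ so that an angle condition holds. Chan-Renous-Legoubin and Royer (2022) obtained complexity bounds by restarting. Qian et al. (2025) and Liu et al. (2026) proved convergence of the iterates for average-type and max-type nonmonotone methods under Łojasiewicz-type conditions. These results do not cover (1.2)–(1.5). Here $d_k$ may point uphill, and $\|d_k\|/\|g_k\|$ may be unbounded when $g$ is not Lipschitz.

We leave the algorithm unchanged and determine which tolerances it can bear. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Let $\mathcal F_\omega$ be the class of functions, in any dimension, that are bounded below and satisfy

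$$\|g(x)-g(y)\|\le H\omega(\|x-y\|)\tag{1.6}$$

for some $H$ and all $x,y$. For $u>0$ define

$$R(u)=\max\{r\in[0,1]:r^4\le u\,\omega(r)^4\},\qquad \Theta(u)=u\,\omega(R(u))^2.\tag{1.7}$$

Our criterion is

$$\sum_{k=0}^\infty\Theta(C\eta_k)<\infty\quad\text{for every }C>0.\tag{1.8}$$

Since $\Theta(u)\le u$, every summable sequence satisfies it. The following statements hold for each formula in (1.3) and all values of $\tau,\mu,\delta,t$.

- Strong global convergence holds on all of $\mathcal F_\omega$ if and only if (1.8) holds (Theorems 2.1 and 3.1). No level set has to be bounded.
- For Lipschitz gradients, (1.8) says only that $\eta_k\to0$. For $\nu$-Hölder gradients with $\nu<1$, it is strictly stronger than what steepest descent needs under the same line search (Corollary 3.1 and Remark 3.1).
- Under (1.8), the worst-case number of iterations for $\nu$-Hölder gradients has the exact order $\varepsilon^{2-4/\nu}$ (Theorems 2.1 and 3.2).
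- For Lipschitz gradients and $\eta_k\to0$, the R-linear rate needs only a Polyak–Łojasiewicz inequality near one cluster point (Theorem 2.2).

Section 2 proves the positive results. Section 3 constructs the matching counterexamples, and Sect. 4 concludes.

## 2 Convergence properties

**Algorithm (PRP algorithm with the non-descent line search)**

**Step 1** Fix one formula in (1.3), the parameters $\tau,\mu,\delta,t$, the tolerances $\eta_k>0$ and a point $x_0$. Put $d_0=-g_0$ and $k=0$.

**Step 2** If $g_k=0$, stop.

**Step 3** Find $\alpha_k$ from (1.4)–(1.5).

**Step 4** Form $x_{k+1}$ and $d_{k+1}$ by (1.2), increase $k$ by one, and return to Step 2.

If $d_k=0$, we set $\sigma_k=\tau$ and $\tilde y_k=0$. Step 3 is finite because $f$ is continuous and $\eta_k>0$. We assume that the algorithm never stops, and write $\gamma_k=\|g_k\|>0$. From (1.4),

$$\|s_k\|\|d_k\|\le\mu\gamma_k^2,\qquad \|s_k\|\le\sigma_k\|d_k\|\le\sqrt{\tau\mu}\,\gamma_k.\tag{2.1}$$

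**Assumption A** There is a convex set $\Omega$ containing all the segments $[x_k,x_k+\sigma_kd_k]$ such that $f\ge f_{\rm low}>-\infty$ on $\Omega$ and (1.6) holds on $\Omega$, with a modulus $\omega$ and a constant $H\ge1$.

**Remark 2.1** (i) Every $f\in\mathcal F_\omega$ satisfies Assumption A with $\Omega=\mathbb R^n$.

(ii) A uniformly continuous map $g$ on a convex set satisfies (1.6) for some modulus. Indeed, its least modulus of continuity $m$ is subadditive, so $m(r)\le m(h)(1+r/h)$ for all $h>0$. It suffices to normalize $r+\inf_{h>0}m(h)(1+r/h)$.

(iii) If $\{x_k\}$ is bounded, then by (2.1) we may take a closed ball for $\Omega$. Assumption A then holds for every $f\in C^1$, and it holds with $\omega(r)=r$ if $f\in C^2$. The iterates are bounded when $\sum\eta_k\le\eta$ and $\{f\le f_0+\eta\}$ is bounded. So Theorem 2.1 below contains Theorem 2.1 of Yuan et al. (2021), even with the Lipschitz hypothesis deleted.

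By concavity, $\omega(r)/r$ is nonincreasing and $\omega(r)\ge\min\{1,r\}$. Put

$$\Delta(r)=\frac{r^4}{\omega(r)^2},\qquad\Delta(0)=0.$$

Then $\Delta$ is nondecreasing, and for $r,w\in[0,1]$,

$$r^4\le\Delta(r)\le r^2,\qquad \Delta(wr)\le w^2\Delta(r).\tag{2.2}$$

We also have

$$u\,\omega(r)^2\le\Delta(r)+\Theta(u)\qquad(0\le r\le1,\ u>0).\tag{2.3}$$

Indeed, the left side is at most $\Theta(u)$ if $r\le R(u)$, and less than $\Delta(r)$ if $r>R(u)$.

Assumption A is in force in Lemmas 2.1–2.5. The first is a quantitative form of the fact that a short step makes the PRP parameter small, which underlies Property (∗) of Gilbert and Nocedal (1992).

**Lemma 2.1** *Let $Q_k=1+\|d_k+g_k\|/\gamma_k$. Then $\|d_k\|\le Q_k\gamma_k$ and*

$$Q_{k+1}\le1+\frac{3H\omega(\|s_k\|)\|d_k\|}{\gamma_k^2}.\tag{2.4}$$

*Proof* The first claim is the triangle inequality. By the mean value theorem, $\rho_k=(g_k+g_{k+1}-2g(\bar x))^Ts_k$ for some $\bar x\in[x_k,x_{k+1}]$. Hence $|\rho_k|\le2H\omega(\|s_k\|)\|s_k\|$, and both $\|y_k\|$ and $\|\tilde y_k\|$ are at most $3H\omega(\|s_k\|)$. Each formula in (1.3) therefore satisfies

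$$|\beta_{k+1}|\le 3H\omega(\|s_k\|)\gamma_{k+1}/\gamma_k^2.$$

Since $d_{k+1}+g_{k+1}=\beta_{k+1}d_k$, (2.4) follows. □

Next we attach to each iterate a radius on which the gradient is nearly constant. The radius is defined by an infimal convolution so that it varies in a Lipschitz way.

**Lemma 2.2** *There are numbers $z_k\in(0,1]$ such that*

$$|z_{k+1}-z_k|\le\|s_k\|,\qquad 36H\omega(z_k)\le\gamma_k,\qquad \min\{1,\gamma_k\}\le37H\omega(z_k).\tag{2.5}$$

*Proof* Call $(y,r)\in\Omega\times[0,\infty)$ feasible if $\|g(y)\|\le36H\omega(r)$. With $\inf\emptyset=\infty$, put

$$z_k=\min\big\{1,\ \inf\{\|x_k-y\|+r:(y,r)\text{ feasible}\}\big\}.$$

The first inequality follows from the triangle inequality.

If $36H\omega(z_k)>\gamma_k$, then by continuity $(x_k,r)$ is feasible for some $r<z_k$. This contradicts the definition of $z_k$ and proves the second inequality.

The third is clear if $z_k=1$. Otherwise, every feasible pair gives

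$$\gamma_k\le H\omega(\|x_k-y\|)+36H\omega(r)\le37H\omega(\|x_k-y\|+r),$$

and we pass to the infimum. The third inequality also shows that $z_k>0$. □

From (2.4) and (2.5) we obtain

$$\|s_k\|\le z_k\quad\Longrightarrow\quad Q_{k+1}\le1+Q_k/12.\tag{2.6}$$

The following bound replaces the estimate $\|d_k\|=O(\|g_k\|)$ used in the earlier proofs.

**Lemma 2.3** *With $B=2+6H\mu$, we have $Q_k\le B\,\omega(z_k)/z_k$ for all $k$.*

*Proof* Let $\chi(r)=\omega(r)/r$. This function is nonincreasing, satisfies $\chi(r/2)\le2\chi(r)$, and is at least $1$ on $(0,1]$. The claim holds for $k=0$ because $Q_0=1$.

Assume it for $k$, and let $\ell=\max\{z_k,\|s_k\|\}$. By (2.5), $z_{k+1}\le2\ell$, so $\chi(\ell)\le2\chi(z_{k+1})$.

*Case i* If $\|s_k\|\le z_k$, then (2.6) gives

$$Q_{k+1}\le1+B\chi(\ell)/12\le(1+B/6)\chi(z_{k+1}).$$

*Case ii* If $\|s_k\|>z_k$, then (2.4) and (2.1) give

$$Q_{k+1}\le1+3H\mu\chi(\ell)\le(1+6H\mu)\chi(z_{k+1}).$$

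Both constants are at most $B$. □

A single step may be very short. We show that such a step increases the quantity $\pi_k=z_k/Q_k$ by a fixed factor.

**Lemma 2.4** *Let $c=\min\{1/16,\ \tau,\ 4\mu/9,\ 2t/3\}$. For every $k$,*

$$\alpha_k\gamma_k\ge c\,\pi_k\qquad\text{or}\qquad\pi_{k+1}\ge\tfrac54\pi_k.\tag{2.7}$$

*Proof* *Case i* Let $Q_k\le3/2$. Then

$$g_k^Td_k\le-\tfrac12\gamma_k^2,\qquad\|d_k\|\le\tfrac32\gamma_k,\qquad\sigma_k\ge\min\{\tau,4\mu/9\}.$$

Consider a trial step $\alpha\le2z_k/(3\gamma_k)$. We have $\alpha\|d_k\|\le z_k$. Also $\alpha\le1/4$, because (2.5) gives $\gamma_k\ge36z_k$. By the mean value theorem and (2.5),

$$f(x_k+\alpha d_k)-f_k\le\alpha g_k^Td_k+\alpha H\omega(z_k)\|d_k\|\le\alpha\gamma_k^2\Big(-\frac12+\frac1{24}\Big)\le-\delta\alpha^2\gamma_k^2.$$

So this trial step passes (1.5), and consequently $\alpha_k\ge\min\{\sigma_k,\ 2tz_k/(3\gamma_k)\}$. As $\gamma_k\ge z_k$, we get $\alpha_k\gamma_k\ge cz_k\ge c\pi_k$.

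*Case ii* Let $Q_k>3/2$, and suppose that $\alpha_k\gamma_k<c\pi_k$. Then $\|s_k\|\le\alpha_k\gamma_kQ_k\le z_k/16$. By (2.5), $z_{k+1}\ge\frac{15}{16}z_k$. By (2.6), $Q_{k+1}\le(\frac23+\frac1{12})Q_k=\frac34Q_k$. Hence $\pi_{k+1}\ge\frac54\pi_k$. □

**Lemma 2.5** *Define*

$$V_k=f_k-\tfrac{16}{25}\delta c^2\pi_k^2,\qquad a=\frac{9\delta c^2}{50B^2},\qquad C_1=\frac{(37H)^2}{a}.$$

*Then $f_k-z_k^2\le V_k\le f_k$ and*

$$V_{k+1}\le V_k-a\Delta(z_k)+a\Theta(C_1\eta_k).\tag{2.8}$$

*Proof* The first claim follows from $\pi_k\le z_k$. Either alternative in (2.7) implies

$$c^2\pi_k^2\le\alpha_k^2\gamma_k^2+\tfrac{16}{25}c^2\pi_{k+1}^2.$$

Multiplying by $\delta$ and using (1.5) and (2.5), we obtain

$$V_{k+1}\le V_k-\tfrac9{25}\delta c^2\pi_k^2+(37H)^2\eta_k\omega(z_k)^2.\tag{2.9}$$

Lemma 2.3 gives $\pi_k^2\ge\Delta(z_k)/B^2$. So the right side is at most $V_k-2a\Delta(z_k)+aC_1\eta_k\omega(z_k)^2$. Now apply (2.3) with $u=C_1\eta_k$. □

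**Theorem 2.1** *Let Assumption A and (1.8) hold. Then $\{f_k\}$ converges and*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*If $\omega(r)=r^\nu$ with $0<\nu\le1$, then for every $\varepsilon\in(0,1]$,*

$$\#\{k:\|g_k\|\ge\varepsilon\}\le\Gamma\Big(\frac{37H}{\varepsilon}\Big)^{4/\nu-2},\qquad \Gamma=\frac{f_0-f_{\rm low}+1}{a}+\sum_{k=0}^\infty\Theta(C_1\eta_k).\tag{2.10}$$

*Proof* Since $V_k\ge f_{\rm low}-1$, summing (2.8) gives $\sum_k\Delta(z_k)\le\Gamma<\infty$. By (2.2), $z_k\to0$, and by (2.5), $\gamma_k\to0$.

The sequence $V_k+a\sum_{i\ge k}\Theta(C_1\eta_i)$ is nonincreasing and bounded below. Hence $\{V_k\}$ converges, and $\{f_k\}$ has the same limit.

Finally, let $\omega(r)=r^\nu$ and $\gamma_k\ge\varepsilon$. Then (2.5) gives $z_k^\nu\ge\varepsilon/(37H)$, so $\Delta(z_k)=z_k^{4-2\nu}\ge(\varepsilon/(37H))^{4/\nu-2}$. This proves (2.10). □

The criterion is easy to evaluate for these moduli.

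- If $\omega(r)=r$, then $\Theta(u)=0$ for $u<1$ and $\Theta(u)=u$ for $u\ge1$. So (1.8) is equivalent to $\eta_k\to0$.
- If $\omega(r)=r^\nu$ with $\nu<1$, then $R(u)=\min\{1,u^{1/(4-4\nu)}\}$. Thus $\Theta(u)=u^{(2-\nu)/(2-2\nu)}$ for $u\le1$ and $\Theta(u)=u$ for $u\ge1$. So (1.8) is equivalent to $\sum\eta_k^{(2-\nu)/(2-2\nu)}<\infty$.

We turn to the local rate. Once $V_k$ is available, the Łojasiewicz argument of Absil et al. (2005) and Attouch and Bolte (2009) applies, with $V_k$ in place of $f_k$.

**Theorem 2.2** *Let Assumption A hold with $\omega(r)=r$, and let $\eta_k\to0$. Suppose that $x^*$ is a cluster point of $\{x_k\}$ and that, for some $M>0$ and $\theta\in[1/2,1)$,*

$$|f(x)-f(x^*)|^\theta\le M\|g(x)\|\tag{2.11}$$

*on an open ball $U$ centred at $x^*$. Then $\sum\|s_k\|<\infty$ and $x_k\to x^*$. The convergence is R-linear if $\theta=1/2$. If $\theta>1/2$, then $\|x_k-x^*\|=O(k^{-(1-\theta)/(2\theta-1)})$.*

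*Proof* By Theorem 2.1 and its proof, $\gamma_k\to0$ and $E_k:=V_k-f(x^*)\to0$. For large $k$ we have $\Theta(C_1\eta_k)=0$ and $\Delta(z_k)=z_k^2\ge\gamma_k^2/(37H)^2$. So (2.8) gives

$$E_{k+1}\le E_k-\gamma_k^2/C_1.$$

In particular, $E_k>0$ for large $k$.

If moreover $x_k\in U$, then $E_k\le f_k-f(x^*)$ and (2.11) yield $E_k^\theta\le M\gamma_k$. By concavity and (2.1),

$$E_k^{1-\theta}-E_{k+1}^{1-\theta}\ge\frac{(1-\theta)\gamma_k^2}{C_1E_k^\theta}\ge b\|s_k\|,\qquad b=\frac{1-\theta}{C_1M\sqrt{\tau\mu}}.$$

Choose a large $k_0$ for which $\|x_{k_0}-x^*\|+E_{k_0}^{1-\theta}/b$ is less than the radius of $U$. Summing the last inequality shows by induction that $x_k\in U$ for all $k\ge k_0$. Therefore $\sum\|s_k\|<\infty$, the limit is $x^*$, and $\|x_k-x^*\|\le E_k^{1-\theta}/b$ for $k\ge k_0$.

For these $k$ we also have $E_{k+1}\le E_k-E_k^{2\theta}/(C_1M^2)$. If $\theta=1/2$, then $E_k$ decays geometrically. If $\theta>1/2$, convexity gives

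$$E_{k+1}^{1-2\theta}\ge E_k^{1-2\theta}+\frac{2\theta-1}{C_1M^2},$$

so $E_k=O(k^{-1/(2\theta-1)})$. □

Near a minimizer with positive definite Hessian, (2.11) holds with $\theta=1/2$. By Remark 2.1(iii), Theorem 2.2 therefore contains Theorem 2.3 of Yuan et al. (2021). It also allows non-isolated minimizers and non-summable tolerances.

## 3 Counterexamples

As in Powell (1984), we first prescribe the iterates and gradients and then fit a function to them. Our orbits attain the bound of Lemma 2.3 up to a constant, and their first trial step is always accepted.

Fix $\omega,\tau,\mu,\delta,t$. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants depending only on $\tau$ and $\mu$. For $j\ge0$, let $I_j=\{4j+1,\dots,4j+4\}$. Put $j(k)=j$ for $k\in I_j$, and $j(0)=0$.

### 3.1 A family of planar PRP orbits

Call a sequence $\{r_j\}\subset(0,1]$ *admissible* if

$$r_0=1,\qquad \frac{10}{11}\le\frac{r_{j+1}}{r_j}\le\frac{11}{10},\qquad\sum_jr_j=\infty.$$

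**Lemma 3.1** *There is $\lambda_0\in(0,1/4]$, depending only on $\tau$ and $\mu$, with the following property. For each $\lambda\in(0,\lambda_0]$ and each admissible $\{r_j\}$, there are vectors $x_k=(\xi_k,\zeta_k)$, $g_k\ne0$ and $d_k$ in $\mathbb R^2$, with $x_0=0$ and $d_0=-g_0$, such that:*

*(i) $x_{k+1}=x_k+\sigma_kd_k$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}^{PRP}d_k$, where $\beta_{k+1}^{PRP}>0$ and $g_{k+1}^Ts_k=0$;*

*(ii) $\gamma_0\asymp\lambda$, and for $k\in I_j$ we have $\gamma_k\asymp\omega(r_j)$ and $\sigma_k^2\gamma_k^2\asymp\lambda^4\Delta(r_j)$;*

*(iii) $h_k:=\xi_{k+1}-\xi_k\asymp\lambda r_{j(k)}$ and $0\le\zeta_{k+1}-\zeta_k\le h_k$.*

*Proof* We first construct vectors $v_k$ that will equal $d_k/\gamma_k^2$. Put

$$A_j=\frac1{\lambda r_j},\qquad m_j=\frac{\lambda r_j}{\omega(r_j)}\le\lambda,\qquad v_0=\frac{A_0}{1+m_0^2}(1,m_0).$$

Fix $j$, and write $A=A_j$, $m=m_j$, $\kappa=A_{j+1}/A$ and $\kappa'=m_{j+1}/m$. Since $\omega(r)$ and $r/\omega(r)$ are both nondecreasing, $\kappa$ and $\kappa'$ lie in $[\frac{10}{11},\frac{11}{10}]$. Let $u>0$ solve

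$$u(1+u)=\frac{\kappa}{3-2/\kappa'}.$$

The right side lies in $[\frac{10}{13},\frac{11}8]$, so $u\in[\frac12,\frac45]$. Define

$$\begin{aligned}
v_{4j+1}&=A(1,0),\\
v_{4j+2}&=A(3,2m),\\
v_{4j+3}&=v_{4j+2}-(\kappa/u)v_{4j+1}=A(3-\kappa/u,\ 2m),\\
v_{4j+4}&=v_{4j+3}+uv_{4j+2}=\frac{2A(1+u)}{\kappa'}(1,m_{j+1}).
\end{aligned}$$

The equation for $u$ gives the last equality. It also gives

$$v_{4j+4}-(1+u)v_{4j+3}=A(\kappa,0)=v_{4j+5}.$$

Furthermore, $v_{4j+2}-v_{4j+1}=2A(1,m)$ is parallel to $v_{4j}$. Thus

$$v_{k+1}-v_k\ \text{is parallel to}\ v_{k-1}\quad(k\ge1),\qquad v_0^T(v_1-v_0)=0.\tag{3.1}$$

For $k\in I_j$, the first coordinate of $v_k$ lies in $[\frac45A,4A]$. The slope of every $v_k$ lies in $[0,\frac52\lambda]\subset[0,1]$. For $k=4j+2,\,4j+3,\,4j+4$, the number $|\det(v_{k-1},v_k)|$ equals $2A^2m$, $2A^2m\kappa/u$ and $2A^2m\kappa$, respectively. For $k=4j+1$, it equals $Am$ times the first coordinate of $v_{4j}$. Hence

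$$\|v_{k-1}\|\asymp\|v_k\|\asymp A_j,\qquad|\det(v_{k-1},v_k)|\asymp A_j^2m_j\qquad(k\in I_j).\tag{3.2}$$

Let $g_0=-v_0/\|v_0\|^2$. For $k\ge1$, define $g_k$ by

$$g_k^Tv_{k-1}=0,\qquad g_k^Tv_k=-1.$$

Put $d_k=\gamma_k^2v_k$ and $x_{k+1}=x_k+\sigma_kd_k$. Then $d_0=-g_0$ and $g_{k+1}^Ts_k=0$. By (3.1), $g_k^Tv_{k+1}=g_k^Tv_k=-1$ for all $k\ge0$.

The vector $d_{k+1}+g_{k+1}$ is orthogonal to $g_{k+1}$, and so is $d_k\neq0$. Since we are in the plane, $d_{k+1}+g_{k+1}=\beta d_k$ for some $\beta$. The inner product with $g_k$ gives

$$-\gamma_{k+1}^2+g_k^Tg_{k+1}=-\beta\gamma_k^2,$$

that is, $\beta=\beta_{k+1}^{PRP}$. The inner product with $d_k$ gives $\beta\|d_k\|^2=d_{k+1}^Td_k>0$. This proves (i).

For $k\in I_j$, (3.2) yields

$$\gamma_k=\frac{\|v_{k-1}\|}{|\det(v_{k-1},v_k)|}\asymp\frac1{A_jm_j}=\omega(r_j),\qquad \frac{\gamma_k^2}{\|d_k\|^2}=\frac1{\gamma_k^2\|v_k\|^2}\asymp m_j^2\le\lambda^2.$$

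If $\lambda_0$ is small enough, the second term attains the minimum in (1.4) for all $k\ge1$. Then $\sigma_k\asymp m_j^2$ and $s_k=\mu v_k/\|v_k\|^2$. For $k=0$, we have $\gamma_0=1/\|v_0\|\asymp\lambda$ and $s_0=\min\{\tau,\mu\}v_0/\|v_0\|^2$. These formulas give (ii) and (iii). □

**Lemma 3.2** *In the setting of Lemma 3.1, let $\{\varphi_k\}$ be bounded below, with $\varphi_0=0$ and*

$$|\varphi_{k+1}-\varphi_k|\le M\,r_{j(k)}\,\omega(r_{j(k)})\qquad(k\ge0).\tag{3.3}$$

*Then there is $f\in C^\infty(\mathbb R^2)$ with $f(x_k)=\varphi_k$ and $\nabla f(x_k)=g_k$ for all $k$, such that (1.6) holds on $\mathbb R^2$ and $f\ge\inf_k\varphi_k-H$. The constant $H$ depends only on $M,\lambda,\tau,\mu$. If $\varphi_k\to\infty$, then $f$ is coercive.*

*If, in addition,*

$$\varphi_{k+1}\le\varphi_k-\delta\sigma_k^2\gamma_k^2+\eta_k\min\{1,\gamma_k^2\}\qquad(0\le k<N),\tag{3.4}$$

*then the algorithm applied to $f$ from $x_0=0$ generates $x_1,\dots,x_N$, for each formula in (1.3).*

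*Proof* By Lemma 3.1(iii) and admissibility, $\xi_k\uparrow\infty$ and $0\le\zeta_k\le\xi_k$. Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$, and let $P(w)=\int_0^wS$. Fix a smooth function $\psi$ on $\mathbb R^2$ that equals $1$ near the origin and is supported in the open unit ball. Let $\ell_k=\frac13\min\{h_{k-1},h_k\}$, with $h_{-1}=h_0$.

For $x=(\xi,\zeta)$, define $f=F_1+F_2+F_3$ by

$$\begin{aligned}
F_1(x)&=\sum_k(\varphi_{k+1}-\varphi_k)\,S\Big(\frac{\xi-\xi_k}{h_k}\Big),\\
F_2(x)&=\sum_k\psi\Big(\frac{x-x_k}{\ell_k}\Big)\,g_k^T(x-x_k),\\
F_3(x)&=P(\zeta-\xi)+P(-\zeta-\xi).
\end{aligned}$$

The sums are locally finite, so $f$ is smooth. At $x_k$ we have $F_1=\varphi_k$, $F_2=F_3=0$, $\nabla F_1=\nabla F_3=0$ and $\nabla F_2=g_k$.

Let $G_k$ be the gradient of the $k$-th term of $F_1$ or of $F_2$, and let $r=r_{j(k)}$. By Lemma 3.1 and (3.3), $G_k$ is bounded by $K\omega(r)$ and has Lipschitz constant at most $K\omega(r)/r$, where $K$ depends only on $M,\lambda,\tau,\mu$. By monotonicity and concavity of $\omega$,

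$$\|G_k(x)-G_k(y)\|\le2K\omega(r)\min\{1,\|x-y\|/r\}\le2K\omega(\|x-y\|).$$

Within each sum the $G_k$ have disjoint supports, so at most two of them contribute to the difference at $x$ and $y$. The field $\nabla F_3$ is bounded and Lipschitz, and $\omega(w)\ge\min\{1,w\}$. This proves (1.6).

The lower bound follows from $F_1\ge\inf\varphi_k$, $F_3\ge0$ and a uniform bound on $|F_2|$. Suppose that $\varphi_k\to\infty$. On a level set of $f$, both $F_1$ and $F_3$ are bounded above. So $\xi$ and $|\zeta|-\xi$ are bounded above, and the level set is bounded.

Finally, (3.4) says that the first trial step $\sigma_k$ passes (1.5). Since $g_{k+1}^Ts_k=0$ and $\beta_{k+1}^{PRP}>0$, the three formulas in (1.3) agree. The last assertion follows by induction on $k$. □

### 3.2 Necessity of the criterion

**Theorem 3.1** *Let $\omega$ be a modulus, and let $\{\eta_k\}$ be a positive sequence that violates (1.8). For all $\tau,\mu>0$ and $\delta,t\in(0,1)$, there is a coercive $f\in\mathcal F_\omega\cap C^\infty(\mathbb R^2)$ on which the algorithm, started at $0$ with any formula in (1.3), satisfies*

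$$\limsup_{k\to\infty}\|g_k\|>0,\qquad f(x_k)\to+\infty,\qquad\|x_k\|\to\infty.$$

*Proof* Choose $C_*>0$ with $\sum_k\Theta(C_*\eta_k)=\infty$, and put $\hat r_k=R(C_*\eta_k)$. By (1.7),

$$\Delta(\hat r_k)\le C_*\eta_k\,\omega(\hat r_k)^2=\Theta(C_*\eta_k).\tag{3.5}$$

By continuity and maximality, equality holds if $\hat r_k<1$. If $\hat r_k=1$, then $\Delta(\hat r_k)=1$. So $\sum_k\Delta(\hat r_k)=\infty$, whether or not $\hat r_k=1$ infinitely often.

Let $k_j\in I_j$ maximize $\hat r_k$ over $I_j$, and put $p_j=\hat r_{k_j}$. Then

$$\Sigma_J:=\sum_{j=0}^J\Delta(p_j)\to\infty.$$

We now choose the scales. The set

$$\mathcal J=\{0\}\cup\{j\ge1:\lfloor\Sigma_j\rfloor>\lfloor\Sigma_{j-1}\rfloor\}$$

is infinite and has at most $1+\Sigma_J$ elements in $[0,J]$. Put $\bar p_j=1$ for $j\in\mathcal J$ and $\bar p_j=p_j$ otherwise, and define

$$r_j=\max_{i\ge0}\,(10/11)^{|i-j|}\,\bar p_i.$$

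Then $r_j\ge p_j$, $r_j=1$ on $\mathcal J$, and $\{r_j\}$ is admissible.

With $w=100/121$, (2.2) gives $\Delta(r_j)\le\sum_iw^{|i-j|}\Delta(\bar p_i)$. Sum this over $j\le J$ and treat $i\le J$ and $i>J$ separately, using $\Delta(\bar p_i)\le1$ for $i>J$. We obtain

$$\sum_{j=0}^J\Delta(r_j)\le\frac{1+w}{1-w}(1+2\Sigma_J)+\frac{w}{(1-w)^2}\le40(1+\Sigma_J).\tag{3.6}$$

Apply Lemma 3.1 to $\{r_j\}$. There are constants $c_2,C_2>0$, independent of $\lambda$, such that for $k\in I_j$,

$$\min\{1,\gamma_k^2\}\ge c_2\,\omega(r_j)^2,\qquad\sigma_k^2\gamma_k^2\le C_2\lambda^4\Delta(r_j).\tag{3.7}$$

Let $b=c_2/C_*$, and fix $\lambda\le\lambda_0$ with $160C_2\lambda^4\le b/2$. Define $\varphi_0=0$ and

$$\varphi_{k+1}=\varphi_k-\delta\sigma_k^2\gamma_k^2+\begin{cases}b\,\Delta(p_j),&\text{if }k=k_j\text{ for some }j,\\0,&\text{otherwise.}\end{cases}$$

By (3.5), (3.7) and $p_j\le r_j$, we have $b\Delta(p_j)\le\eta_{k_j}\min\{1,\gamma_{k_j}^2\}$. So (3.4) holds for all $k$. Condition (3.3) holds for some $M$, because $\Delta(p_j)\le\Delta(r_j)\le r_j\omega(r_j)$.

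By (3.6) and (3.7),

$$\varphi_{4J+5}\ge\varphi_1+b\Sigma_J-160C_2\lambda^4(1+\Sigma_J)\ge\varphi_1+\frac b2(\Sigma_J-1)\to\infty.$$

The increments of $\varphi_k$ are bounded, so $\varphi_k\to\infty$.

Lemma 3.2 now supplies a coercive $f\in\mathcal F_\omega\cap C^\infty(\mathbb R^2)$ on which the algorithm generates $\{x_k\}$. We have $f(x_k)=\varphi_k\to\infty$ and $\xi_k\to\infty$. By (3.7), $\gamma_k^2\ge c_2$ whenever $k\in I_j$ with $j\in\mathcal J$. □

**Corollary 3.1** *Fix $\tau,\mu,\delta,t$ and a formula in (1.3). The algorithm is strongly globally convergent, from every starting point, on every $f\in\mathcal F_\omega$ if and only if (1.8) holds. In particular, for functions that are bounded below, the necessary and sufficient conditions are the following.*

| Class of gradients | Condition |
|---|---|
| Lipschitz | $\eta_k\to0$ |
| $\nu$-Hölder, $0<\nu<1$ | $\sum_k\eta_k^{(2-\nu)/(2-2\nu)}<\infty$ |
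| Uniformly continuous | $\sum_k\eta_k<\infty$ |

*Proof* The first assertion combines Theorems 2.1 and 3.1. The first two rows were computed after Theorem 2.1. In the third row, sufficiency follows from Remark 2.1(ii) and $\Theta(u)\le u$.

For necessity in the third row, let $\sum\eta_k=\infty$. Choose disjoint finite index sets $K_1,K_2,\dots$ with $\sum_{k\in K_i}\eta_k\ge4^i$. Put

$$w_i=2^{-i}\min_{k\in K_i}\min\{1,\eta_k^{1/4}\},\qquad\omega(r)=\sum_{i\ge1}2^{-i}\min\{1,r/w_i\}.$$

This is a modulus, and $\omega(w_i)\ge2^{-i}$. For $k\in K_i$ we have $w_i^4\le\eta_k\omega(w_i)^4$. Hence $R(\eta_k)\ge w_i$ and $\Theta(\eta_k)\ge4^{-i}\eta_k$. Thus (1.8) fails for this modulus, and Theorem 3.1 applies. □

**Remark 3.1** The Hölder exponent in the table is caused by the PRP directions. Suppose that $\beta_k\equiv0$, with the same line search, and that $\omega(r)=r^\nu$ with $\nu<1$. Lemmas 2.1–2.5 remain valid, now with $Q_k=1$ and $\pi_k=z_k$. Young's inequality in (2.9) gives

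$$V_{k+1}\le V_k-c'z_k^2+C'\eta_k^{1/(1-\nu)}$$

for some $c',C'>0$. So steepest descent needs only $\sum\eta_k^{1/(1-\nu)}<\infty$.

For example, take $\nu=1/2$ and $\eta_k=(k+1)^{-3/5}$. Steepest descent is then strongly globally convergent on all of $\mathcal F_\omega$, while each PRP method climbs to $+\infty$ on a coercive member of that class.

### 3.3 Sharpness of the iteration bound

**Theorem 3.2** *Let $\omega(r)=r^\nu$ with $0<\nu\le1$, and fix $\tau,\mu,\delta,t$ and any positive sequence $\{\eta_k\}$. There are constants $H_*,c_*>0$ with the following property. For each $\varepsilon\in(0,c_*]$, there is $f\in C^\infty(\mathbb R^2)$ that satisfies (1.6) with $H=H_*$ and $f(0)-\inf f\le H_*$, and on which the algorithm started at $0$, with any formula in (1.3), gives*

$$\|g_k\|\ge\varepsilon\qquad\text{for all }k\le(c_*/\varepsilon)^{4/\nu-2}.$$

*Proof* Let $r\in(0,1]$ and $N=\lceil r^{2\nu-4}\rceil$. Apply Lemma 3.1 with $\lambda=\lambda_0$ and $r_j=\max\{(10/11)^j,r\}$. Then $\gamma_k\ge c_*r^\nu$ for all $k$, with $c_*>0$ independent of $r$.

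Put $\varphi_0=0$ and $\varphi_{k+1}=\varphi_k-\delta\sigma_k^2\gamma_k^2$ for $k<N$, and keep $\varphi_k$ constant for $k\ge N$. Then (3.4) holds, and (3.3) holds with $M$ independent of $r$. Moreover,

$$\sum_{j=0}^N\Delta(r_j)\le\sum_{j\ge0}(10/11)^{2j}+(N+1)r^{4-2\nu}\le9.$$

So $\inf\varphi_k$ is bounded below independently of $r$. Apply Lemma 3.2 and take $r=(\varepsilon/c_*)^{1/\nu}$. □

## 4 Conclusion

For the modified, classical and nonnegative PRP methods under the line search (1.4)–(1.5), condition (1.8) is necessary and sufficient for strong global convergence on $\mathcal F_\omega$. Summable tolerances are exactly what is required for uniformly continuous gradients, and vanishing tolerances are exactly what is required for Lipschitz gradients. The same analysis gives the sharp iteration exponent for Hölder gradients and, for Lipschitz gradients, R-linear convergence without a nondegenerate minimizer.

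The functions in Theorem 3.1 have bounded level sets, but the iterates are unbounded. We have not determined the exact condition when boundedness of the iterates is assumed in advance. The bound (2.10) counts iterations and gradient evaluations, and a sharp count of the function evaluations in Step 3 is also left open.
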